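# Certifying Regret from a Single Draw of the Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of a prediction is its variance when the training labels are drawn again from their true probabilities. These probabilities are unknown and each label is seen once, so regret is usually estimated by trusting a fitted model. We show that regret can be certified without this trust. For every learning algorithm, all label probabilities and every sample size $n$, we construct an upper confidence bound on regret from one draw. For well-specified logistic regression, the bound is asymptotically equal to the true regret.

We then determine the cost of certifying a black box. With $e^{c\sqrt n}$ retrainings, the optimal power of a valid test converges to an explicit function of $c$. With $e^{o(\sqrt n)}$ retrainings, no algorithm can be reliably certified on any task whose labels are uniformly noisy. The proof rests on a sharp isoperimetric inequality for bit flips under an unknown product measure. Finally, given a model within $\chi^2$ distance $D$ of the truth, resampling only part of the labels reduces the cost to $e^{\Theta(\sqrt D)}$.

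## 1 Introduction

A risk model is trained on outcomes that could have turned out differently. A borrower who defaulted might have repaid, and the same training procedure would then have scored other borrowers differently. George, Needell and Ustun [8] call this effect *observational multiplicity*. They measure it by the *regret* of a prediction, which is its variance over new draws of the labels, and they propose abstaining where regret is high.

This proposal requires us to know when regret is low, but the second draw never takes place. The estimator in [8] simulates it from the fitted model. As its authors explain, this estimator has no general guarantee, and an overconfident model can report zero regret for everyone. They also point to impossibility results for testing algorithmic stability [9] as evidence that the problem is hard without model assumptions.

We therefore ask whether one draw of the labels can establish that a prediction is not arbitrary, when nothing is assumed about the algorithm or the true probabilities. We show that it can, and we determine how much retraining is required.

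**Contributions.**

1. We give a finite-sample upper confidence bound on regret that is valid for all algorithms and all label probabilities. For well-specified logistic regression, its relative error is $O_P(n^{-1/2})$.

2. We find the exact limiting power of black-box tests for low regret. Certifying regret below $\beta(1-\beta)$ at level $\alpha\le 1/2$, with power tending to one, takes
$$\exp\Big(\big(\lambda+o(1)\big)\big(\Phi^{-1}(1-\alpha)+\Phi^{-1}(1-\beta)\big)\sqrt n\Big)$$
retrainings. Here $\Phi$ is the standard normal distribution function and $\lambda=0.6627\ldots$ is the Laplace limit constant.

3. We repair the model-based bootstrap. Resampling a suitable fraction of the labels from an approximately correct model is valid for every algorithm, and the exponent in its cost has the optimal order.

**Related Work.** Observational multiplicity belongs to the study of model, predictive and dataset multiplicity [3, 13, 15]. Regret has been analyzed for well-specified logistic regression [8] and for decision trees [4]. Our validity guarantees place no restriction on the algorithm.

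The Efron–Stein inequality [5, 18] gives variance estimates that are conservative on average. Maurer and Pontil [14] obtain confidence bounds for identically distributed data, given known bounds on the first and second differences of the statistic. The variance proxy of Kuzborskij and Szepesvári [10] involves expectations under the unknown law. Our certificate needs neither kind of information. It comes from a variant of Talagrand's convex distance inequality [19], and the proof of that variant follows his induction.

Kim and Barber [9] and Luo and Barber [12] show that stability on a fresh i.i.d. dataset cannot be tested with limited data, short of a nearly exhaustive search of the data space. Regret holds the features fixed, which leads to a different answer. Etesami, Mahloujifar and Mahmoody [6] make concentration of measure algorithmic when the product measure can be sampled, and prove exponential lower bounds for nonadaptive and local methods. We have only one sample, and our lower bound covers all adaptive methods.

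The closest technique is that of Liu, van Handel and Verdú [11], who apply reverse hypercontractivity [16] at noise rate $n^{-1/2}$. Their approach gives the order $\sqrt n$ in our isoperimetric inequality, and we adapt it to analyze partial resampling. They note that it does not recover exact second-order constants. We obtain the exact constant by a different argument, based on Bobkov's inequality [2]. Our matching lower bound is in the spirit of second-order converses for the binary symmetric channel [17]. A synthetic fraction of order $D^{-1/2}$ also appears in sample amplification [1].

**Organization.** Section 2 defines certificates and presents two procedures. Section 3 states the results and Section 4 illustrates them. Section 5 contains the proofs, and Section 6 concludes.

## 2 Problem Statement

The features $x_1,\dots,x_n$ are fixed. The labels $Y_i\sim\mathrm{Bern}(p_i)$ are independent, and $p\in[0,1]^n$ is unknown. We write $\mu_p$ for the law of $Y\in\{0,1\}^n$.

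A learning algorithm $\mathcal A$ maps a dataset to a probabilistic classifier, with any random seed held fixed. We fix an individual $x$ and let $f(y)\in[0,1]$ be the prediction for $x$ after training on labels $y$. We write $y^i$ for $y$ with its $i$th label flipped.

**Definition 1** ([8]). The *regret* of the prediction is $R_p(f):=\operatorname{Var} f(Y)$.

### 2.1 On Certificates

**Definition 2.** A *level-$\alpha$ certificate* is a statistic $U$, computed from $\mathcal A$ and the observed data, such that $\Pr(R_p(f)>U)\le\alpha$ for all $\mathcal A$ and $p$.

A *black-box test with $K$ retrainings* sees the data, calls $\mathcal A$ on at most $K$ adaptively chosen datasets, inspects the returned models, and decides whether to certify. It may be randomized. It is *$(\alpha,r)$-valid* if it certifies with probability at most $\alpha$ whenever $R_p(f)\ge r$.

**Remark 3.** *Only upper bounds on regret are possible.*

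Any observed $y$ could have come from $p=y$, under which regret is zero. A valid lower confidence bound is therefore positive with probability at most $\alpha$.

**Remark 4.** *A bound that holds on average need not be a certificate.*

Let $\pi_i(y)$ be the prediction at $x_i$ after training on $y$ with its $i$th label set to $0$. Define the jackknife statistic
$$J(y):=\sum_{i=1}^n\big(f(y^i)-f(y)\big)^2\big(y_i-\pi_i(y)\big)^2.$$
We will see that $\mathbb EJ(Y)\ge R_p(f)$. However, if $f$ is the majority vote and $p\equiv1/2$, then the regret is about $1/4$ while $J(Y)=0$ with probability tending to one.

### 2.2 Procedures

For $h:\{0,1\}^n\to\mathbb R$, define the *local regret*
$$S_h(y):=\max_{q\in[0,1]^n}\ e^{-\|q-y\|_2^2/4}\ \mathbb E_{Z\sim\mu_q}\big(h(Z)-h(y)\big)^2.$$
This is a worst-case bootstrap over probability vectors $q$ near the observed labels. The true $p$ is typically at distance of order $\sqrt n$ from $Y$, so it receives almost no weight. Nevertheless, the vectors within constant distance of $Y$ reveal enough about the variance under $p$.

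> **Algorithm 1 (Corrected jackknife).** Given $\alpha$, return
> $$U:=J(Y)+\frac2\alpha\sqrt{S_J(Y)}.$$

The second procedure uses fitted probabilities $\hat p\in(0,1)^n$, which may depend on $Y$ in any way. We measure their error by
$$\chi^2(p,\hat p):=\sum_{i=1}^n\frac{(p_i-\hat p_i)^2}{\hat p_i(1-\hat p_i)}.$$

> **Algorithm 2 (Partial resampling).** Given $\alpha,\beta\in(0,1/2)$, put $L:=\log(4/(\alpha\beta))$ and choose $D\ge4L$.
>
> 1. Set $\delta:=2\sqrt{L/D}$ and $K:=\lceil Le^{4\sqrt{LD}}\rceil$.
> 2. For $k=1,\dots,K$, form $Z^{(k)}$ from $Y$ by replacing each label, independently with probability $\delta$, by a draw from $\mathrm{Bern}(\hat p_i)$.
> 3. Return $U':=\frac14\big(\max_kf(Z^{(k)})-\min_kf(Z^{(k)})\big)^2+2\beta$.

The resampling step of [8] is the case $\delta=1$.

## 3 Theoretical Results

We first show that one draw suffices.

**Theorem 5.** *The following hold for every $n$ and every $p\in[0,1]^n$.*

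*(a) If $h:\{0,1\}^n\to\mathbb R$ has $\operatorname{Var}h(Y)>0$, then*
$$\mathbb E\left[\frac{\operatorname{Var}h(Y)}{S_h(Y)}\right]\le4.$$

*(b) Both $4S_f(Y)/\alpha$ and the output $U$ of Algorithm 1 are level-$\alpha$ certificates.*

*(c) A number in $[U,\,U+2/(\alpha n^3)]$ can be computed from $\exp(O(\sqrt n\log^{3/2}n))$ retrainings.*

In the model studied in [8], this generality costs nothing to first order.

**Corollary 6.** *Fix $d$, $B$, $\theta_*\in\mathbb R^d$ and $x\in\mathbb R^d\setminus\{0\}$. Suppose that $\|x_i\|_2\le B$, that the eigenvalues of $\frac1n\sum_ix_ix_i^\top$ are at least $1/B$, and that $p_i=\sigma(x_i^\top\theta_*)$, where $\sigma$ is the sigmoid. Let $\mathcal A$ be logistic regression, defined arbitrarily when the maximum likelihood estimate does not exist. Then, for fixed $\alpha$,*
$$U=\big(1+O_P(n^{-1/2})\big)R_p(f).$$

Our main theorem shows that a cost exponential in $\sqrt n$ is unavoidable and identifies the constant. Let
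$$\lambda:=\max_{u>0}\frac{u}{\cosh u}=0.6627\ldots$$
Fix a nonnegative sequence $b_n=o(n^{-1/2})$, and call an algorithm *stable* if $|f(y^i)-f(y)|\le b_n$ for all $y$ and $i$. Stable algorithms have vanishing regret, so a useful test should certify them.

**Theorem 7.** *Fix $\alpha\in(0,1)$, $\beta\in(0,1/2)$ and $c>0$, and put $r=\beta(1-\beta)$. Define the power of a test as the infimum, over all stable algorithms and all $p$, of its probability of certifying. Let $\Pi_n$ be the supremum of the power over $(\alpha,r)$-valid tests with at most $e^{c\sqrt n}$ retrainings. Then*
$$\lim_{n\to\infty}\Pi_n=\min\left\{1,\ \frac{\alpha}{\Phi\big(\Phi^{-1}(1-\beta)-c/\lambda\big)}\right\}.$$

The difficulty is present for every algorithm and every noisy task.

**Theorem 8.** *Fix $\alpha\in(0,1)$ and $r\in(0,1/16)$. Take any sequence of algorithms and any probabilities with $V:=\sum_ip_i(1-p_i)\to\infty$. An $(\alpha,r)$-valid test with $e^{o(\sqrt V)}$ retrainings certifies with probability at most $\alpha+8r+o(1)$.*

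When $V$ is of order $n$, a test based on polynomially many bootstrap or jackknife fits is thus either invalid or, for small $r$, barely better than certifying at random.

The test that attains Theorem 7 flips labels at random. Let $N_\delta g(y)$ be the expectation of $g$ after each coordinate of $y$ is flipped independently with probability $\delta$. This operation does not depend on $p$.

**Theorem 9.** *Fix $\beta\in(0,1)$ and $0<c<c'$, and put $\delta_n=(1-e^{-c/\sqrt n})/2$. Uniformly over $p\in[0,1]^n$ and sets $A\subseteq\{0,1\}^n$ with $\mu_p(A)\ge\beta$,*
$$\Pr\Big(N_{\delta_n}\mathbf 1_A(Y)\ge e^{-c'\sqrt n}\Big)\ \ge\ \Phi\big(\Phi^{-1}(\beta)+c/\lambda\big)-o(1).$$

Finally, an approximately correct model replaces $n$ by its error $D$.

**Theorem 10.** *For every algorithm and every $p$, the output of Algorithm 2 satisfies*
$$\Pr\big(R_p(f)>U'\big)\le\alpha+\Pr\big(\chi^2(p,\hat p)>D\big).$$
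*If $|f(y^i)-f(y)|\le w_i$ for all $y$ and $i$, then with probability at least $1-\alpha$,*
$$U'\le40L\|w\|_2^2+23LD\|w\|_\infty^2+2\beta.$$
*Conversely, fix $\alpha<1/2$ and $r\in(0,1/4)$. Take $\hat p\equiv1/2$ and let $D\to\infty$ with $D\le n$. Suppose a test is $(\alpha,r)$-valid for all $p$ with $\chi^2(p,\hat p)\le D$ and always certifies the algorithm that predicts $0$ everywhere. Then it uses $e^{\Omega(\sqrt D)}$ retrainings.*

## 4 Examples and Use Cases

**Small groups.** Let $f(y)=\sum_iw_iy_i$ be a weighted average, as in nearest neighbor and kernel methods. Its regret is $\sum_iw_i^2p_i(1-p_i)$. Lemma 14 below gives $4S_f/\alpha\le8\|w\|_2^2/\alpha$. If the $p_i$ are bounded away from $0$ and $1$, the certificate is therefore within a constant factor of the truth, however few labels matter. By contrast, the range of $f$ over a Hamming ball of radius $\sqrt n$ is all of $[0,1]$ for the mean of a group smaller than $\sqrt n$.

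**Abstention.** By Theorem 5(a), $r/(4S_f(Y))$ has expectation at most one whenever $R_p(f)\ge r$. It is thus an e-value. Applying the e-BH procedure [20] across individuals controls the expected proportion of high-regret predictions among those released, although all predictions share one training set.

**Auditing a complex model with a simple one.** Suppose the labels follow the model of Corollary 6 and $\hat p$ is the logistic fit. Then $\chi^2(p,\hat p)$ is asymptotically chi-squared with $d$ degrees of freedom. For fixed $\alpha$ and $\beta$, Algorithm 2 can audit any algorithm, such as a random forest, with $e^{O(\sqrt d)}$ retrainings however large $n$ is.

## 5 Analysis of Regret Certificates

### 5.1 Preliminaries

#### 5.1.1 Notation

Expectations of functions on the cube are taken under $\mu_p$. Define
$$\Gamma g(y):=\sum_ip_i(1-p_i)\big(g(y^i)-g(y)\big)^2.$$
The Efron–Stein inequality states that $\operatorname{Var}g\le\mathbb E\Gamma g$.

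Let $T_\delta g(y)$ be the expectation of $g$ after each $y_i$ is replaced, independently with probability $\delta$, by a draw from $\mathrm{Bern}(p_i)$. Let $I:=\Phi'\circ\Phi^{-1}$. This function is concave, symmetric about $1/2$ and at most $1/2$. It satisfies $I''=-1/I$ and $(\Phi^{-1})'=1/I$.

#### 5.1.2 Proof sketch

For Theorem 5, we replace each $p_i$ in turn by a number near $Y_i$ while preserving a given expectation. For Theorem 9, we follow the level sets of $\log N_\delta\mathbf 1_A$ as $\delta$ grows. Bobkov's inequality bounds their surface area from below, and a two-point inequality converts surface area into speed. For the lower bounds, we alter the algorithm on a Hamming ball centered at a hidden noisy copy of $Y$. Both arguments lead to the maximization of $u/\cosh u$.

### 5.2 Initial lemmas

We use the following reverse hypercontractive inequality, in which $\|g\|_a:=(\mathbb Eg^a)^{1/a}$.

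**Theorem 11** (Mossel, Oleszkiewicz and Sen [16], Corollary 1.11). *If $g>0$, $b<a<1$ and $1-\delta\le(1-a)/(1-b)$, then $\|T_\delta g\|_b\ge\|g\|_a$.*

**Lemma 12.** *Let $u=T_\delta\mathbf 1_A$ with $0<\delta\le1$, or $u=N_\delta\mathbf 1_A$ with $0<\delta\le1/2$. Then*
$$\Pr\big(u(Y)\le e^{-s}\big)\le e^{-s\delta/2}/\mathbb Eu.$$

*Proof.* Take $a=\delta/2=-b$ in Theorem 11. For $g$ with values in $(0,1]$, and by a limit for $g$ with values in $[0,1]$,
$$\mathbb E(T_\delta g)^{-\delta/2}\le\frac1{\mathbb Eg^{\delta/2}}\le\frac1{\mathbb Eg}=\frac1{\mathbb ET_\delta g}.$$
Markov's inequality proves the claim for every $u=T_\delta g$ of this form.

It remains to write $N_\delta\mathbf 1_A$ in this form. Let $\nu_i$ be the law of $Y_i$ after a flip with probability $\delta$. All entries of the flip kernel are at least $\delta$, so the kernel equals $(1-\delta)F_i+\delta\nu_i$ for some Markov kernel $F_i$. Averaging over $Y_i$ shows that $F_i$ maps $\mathrm{Bern}(p_i)$ to $\nu_i$. Flipping is therefore equivalent to resampling with probability $\delta$ and then applying $F_i$. Take $g=(\bigotimes_iF_i)\mathbf 1_A$. ∎

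The next lemma is a form of Talagrand's inequality in which the nearby witness is itself a product measure.

**Lemma 13.** *Let $h\ge0$ have $\mathbb Eh>0$. Put $H(q):=\mathbb E_{Z\sim\mu_q}h(Z)$ and $h^*(y):=\max_{q\in[0,1]^n}e^{-\|q-y\|_2^2/4}H(q)$. Then*
$$\mathbb E\big[1/h^*(Y)\big]\le1/H(p).$$

*Proof.* By adding a constant that decreases to zero, we may assume $h>0$.

Let $n=1$. By symmetry and scaling, assume $h(1)=1$ and $h(0)=1-s$ with $s\in[0,1)$. Then $h^*(1)\ge1$. We claim that $h^*(0)\ge1/(1+s)$. If $s\le1/2$, take $q=2s$ and use
$$(1-s+2s^2)(1+s)=1+s^2+2s^3\ge e^{s^2}.$$
If $s>1/2$, take $q=1$ and use $e^{-1/4}>2/3$. Hence
$$\mathbb E[1/h^*]\le1+s(1-p)\le\frac1{1-s(1-p)}=\frac1{H(p)}.$$

For general $n$, put $g(y_1):=H(y_1,p_2,\dots,p_n)$, and let $q_1=q_1(Y_1)$ attain $g^*(Y_1)$. Restrict the maximum defining $h^*(Y)$ to vectors with first coordinate $q_1$. The induction hypothesis for the function $H(q_1,\cdot)$ on $\{0,1\}^{n-1}$ gives
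$$\mathbb E\big[1/h^*(Y)\mid Y_1\big]\le\frac{e^{(q_1-Y_1)^2/4}}{H(q_1,p_2,\dots,p_n)}=\frac1{g^*(Y_1)}.$$
Now apply the case $n=1$ to $g$. ∎

Define $S_h^{(k)}(y)$ like $S_h(y)$, with the factor $\mathbf 1\{\|Z-y\|_1\le k\}$ inside the expectation.

**Lemma 14.** *If $h$ takes values in an interval of length $B$, then*
$$S_h^{(k)}\le S_h\le S_h^{(k)}+B^2e^{-2k^2/(9n)}.$$
*If $|h(z)-h(y)|\le\sum_iw_i|z_i-y_i|$ whenever $\|z-y\|_1\le k$, then $S_h^{(k)}(y)\le2\|w\|_2^2$.*

*Proof.* Put $t=\|q-y\|_2$. The variables $|Z_i-y_i|$ are independent Bernoulli variables with means $|q_i-y_i|$, and these means sum to at most $t\sqrt n$. By Hoeffding's inequality,
$$e^{-t^2/4}\Pr(\|Z-y\|_1>k)\le\exp\big(-t^2/4-2(k/\sqrt n-t)_+^2\big)\le e^{-2k^2/(9n)}.$$
This proves the first claim.

The sum $\sum_iw_i|Z_i-y_i|$ has squared mean at most $t^2\|w\|_2^2$ and variance at most $\|w\|_2^2/4$. Since $e^{-t^2/4}(t^2+1/4)\le4/e+1/4<2$, the second claim follows. ∎

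We also need Bobkov's inequality for biased bits. When increments are small, it holds with nearly the Gaussian constant. The induction below is his [2].

**Lemma 15.** *For $\epsilon\in(0,1/2)$ and $\kappa>1$ there is $\eta>0$ such that the following holds for all $n$ and $p$. If $g:\{0,1\}^n\to[\epsilon,1-\epsilon]$ satisfies $|g(y^i)-g(y)|\le\eta$ for all $y$ and $i$, then*
$$I(\mathbb Eg)\le\mathbb E\sqrt{I(g)^2+\kappa^2\Gamma g}.$$

*Proof.* Let $n=1$, so that $\Gamma g$ is the constant $v=\operatorname{Var}g\le\eta^2$. Let $I_-$ and $I_+$ be the minimum and maximum of $I$ between $g(0)$ and $g(1)$. Taylor's theorem and $I''=-1/I$ give $I(\mathbb Eg)-\mathbb EI(g)\le v/(2I_-)$. Also,
$$\sqrt{I(g)^2+\kappa^2v}-I(g)\ge\frac{\kappa^2v}{2\sqrt{I_+^2+\kappa^2\eta^2}}.$$
The function $I$ is positive and uniformly continuous on $[\epsilon,1-\epsilon]$. Thus $\sqrt{I_+^2+\kappa^2\eta^2}\le\kappa^2I_-$ for small $\eta$, which proves this case.

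For general $n$, let $\mathbb E_n$ average over the last coordinate, and split $\Gamma=\Gamma_{<n}+\Gamma_n$. The function $\bar g=\mathbb E_ng$ satisfies the same hypotheses. The case $n=1$ and convexity of the Euclidean norm give
$$I(\bar g)\le\mathbb E_n\sqrt{I(g)^2+\kappa^2\Gamma_ng},\qquad\sqrt{\Gamma_{<n}\bar g}\le\mathbb E_n\sqrt{\Gamma_{<n}g}.$$
By convexity again,
$$\sqrt{I(\bar g)^2+\kappa^2\Gamma_{<n}\bar g}\le\mathbb E_n\sqrt{I(g)^2+\kappa^2\Gamma g}.$$
Take expectations and apply the induction hypothesis to $\bar g$. ∎

### 5.3 Proof of Theorem 5

(a) By continuity, there is a number $m$ for which $h_+:=(h-m)_+^2$ and $h_-:=(m-h)_+^2$ have the same mean $v$. Then $2v=\mathbb E(h-m)^2\ge\operatorname{Var}h$.

If $h(y)\le m$, then $(h(z)-h(y))^2\ge h_+(z)$ for all $z$, so $S_h(y)\ge h_+^*(y)$. If $h(y)\ge m$, then likewise $S_h(y)\ge h_-^*(y)$. Lemma 13 gives
$$\mathbb E[1/S_h]\le\mathbb E[1/h_+^*]+\mathbb E[1/h_-^*]\le2/v\le4/\operatorname{Var}h.$$

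(b) The first certificate follows from (a) and Markov's inequality.

For the second, note that neither $\pi_i(y)$ nor $(f(y^i)-f(y))^2$ depends on $y_i$. Given the other labels, $(Y_i-\pi_i)^2$ has mean at least $p_i(1-p_i)$. Hence $\mathbb EJ\ge\mathbb E\Gamma f\ge R_p(f)$.

If $\operatorname{Var}J=0$, we are done. Otherwise, Cauchy–Schwarz and (a) give
$$\mathbb E\frac{|J-\mathbb EJ|}{\sqrt{S_J}}\le\sqrt{\operatorname{Var}J\cdot\mathbb E[1/S_J]}\le2.$$
By Markov's inequality, $U\ge\mathbb EJ$ with probability at least $1-\alpha$.

(c) Take $k=\lceil6\sqrt{n\log n}\rceil$. Since $0\le J\le n$, Lemma 14 gives
$$S_J\le S_J^{(k)}+n^{-6}\le S_J+n^{-6}.$$
Using the middle quantity in place of $S_J$ increases $U$ by at most $2/(\alpha n^3)$. It depends only on models trained within Hamming distance $k+1$ of $Y$, and there are at most $(n+1)^{k+1}$ of these. ∎

### 5.4 Proof of Corollary 6

All constants below are independent of $n$. Define
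$$s(z):=\frac1n\sum_iz_ix_i,\qquad G(\theta):=\frac1n\sum_i\sigma(x_i^\top\theta)x_i,\qquad s_*:=G(\theta_*)=\mathbb Es(Y).$$
The likelihood equation is $G(\theta)=s(z)$. The eigenvalues of $\Sigma:=\nabla G(\theta_*)=n\operatorname{Cov}s(Y)$ are bounded above and away from zero, and $G$ has bounded second derivatives. By the inverse function theorem, $G^{-1}$ exists on a ball of fixed radius $\varrho$ around $s_*$ and has bounded first and second derivatives there.

Put $F(s):=\sigma(x^\top G^{-1}(s))$ and $P_i(s):=\sigma(x_i^\top G^{-1}(s))$. Then $f(z)=F(s(z))$ whenever $s(z)$ lies in this ball. Let
$$Q:=\tfrac1n\nabla F(s_*)^\top\Sigma\,\nabla F(s_*)=\tfrac1n\sigma'(x^\top\theta_*)^2\,x^\top\Sigma^{-1}x.$$
This is the approximation to regret used in [8], and it has order $1/n$.

The difference between $f(z)$ and the linearization of $F$ at $s_*$ is $O(\|s(z)-s_*\|_2^2)$. This also holds outside the ball, because both are bounded. Since $\mathbb E\|s(Y)-s_*\|_2^4=O(n^{-2})$, we obtain $\sqrt{R_p(f)}=\sqrt Q+O(1/n)$.

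Next define
$$\Psi(z,s):=\frac1n\sum_i\big(\nabla F(s)^\top x_i\big)^2\big(z_i-P_i(s)\big)^2.$$
This function is $O(1)$-Lipschitz in $s$ and changes by $O(1/n)$ when one $z_i$ changes. Taylor's theorem gives, uniformly over $\|s(z)-s_*\|_2\le\varrho/2$,
$$nJ(z)=\Psi(z,s(z))+O(1/n).\tag{1}$$
The average $\Psi(Y,s_*)$ has mean $nQ$ and variance $O(1/n)$, and $s(Y)-s_*=O_P(n^{-1/2})$. Therefore $J(Y)=Q+O_P(n^{-3/2})$.

With probability tending to one, $\|s(Y)-s_*\|_2\le\varrho/4$. On this event, (1) gives $|J(z)-J(Y)|\le C\|z-Y\|_1/n^2$ whenever $\|z-Y\|_1\le\varrho n/(4B)$. Lemma 14 then gives $S_J(Y)=O(n^{-3})$. Hence $U=Q+O_P(n^{-3/2})$, and the claim follows. ∎

### 5.5 Proof of Theorem 9

The constant comes from a two-point inequality. For all $q\in[0,1]$ and $v\in\mathbb R$,
$$q(1-q)v^2\le\lambda^2\big((1-q)e^v+qe^{-v}\big).\tag{2}$$
Indeed, for $0<q<1$, Cauchy–Schwarz gives
$$\frac{e^v}q+\frac{e^{-v}}{1-q}\ge4\cosh^2(v/2)\ge\frac{v^2}{\lambda^2}.$$

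Put $a=c/2$. Fix $b\in(0,1)$ with $\Phi^{-1}(b)<\Phi^{-1}(\beta)+c/\lambda$. Let $0<\epsilon<\min\{1/4,a,c'-c\}$ and put $\kappa=1+\epsilon$. None of the requirements below that $n$ be large depends on $p$ or $A$.

**The flow.** Let $u_t:=N_{(1-e^{-2t})/2}\mathbf 1_A$. This is the probability of being in $A$ at time $t$ when each coordinate flips at rate one. Hence
$$\partial_tu_t(y)=\sum_i\big(u_t(y^i)-u_t(y)\big).$$
For $\tau\in[\epsilon,a]$, set $t=\tau/\sqrt n$ and define
$$X_\tau(y):=\frac{\log u_t(y)}{\sqrt n}+2\tau,\qquad\Delta_i(y):=\log\frac{u_t(y^i)}{u_t(y)}.$$
Then
$$\partial_\tau X_\tau=1+\frac1n\sum_ie^{\Delta_i}\ge1.\tag{3}$$
For $y\in A$, the event that no flip occurs gives $u_t(y)\ge e^{-nt}$. Thus $X_\epsilon\ge\epsilon$ on $A$.

Changing one starting coordinate changes each transition probability by a factor of at most $\coth t$. Therefore
$$|X_\tau(y^i)-X_\tau(y)|\le n^{-1/2}\log\coth(\epsilon/\sqrt n)\longrightarrow0.\tag{4}$$

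**A smoothed level set.** Let $M=\epsilon^{-1}\log(1/\epsilon)$ and $\psi(s):=\epsilon+(1-2\epsilon)\sigma(Ms)$. Then $\psi(s)\le2\epsilon$ for $s\le-\epsilon$, and $\psi(s)\ge1-2\epsilon$ for $s\ge\epsilon$. Moreover, $|(\log\psi')'|\le M$.

Put $g_\tau:=\psi(X_\tau)$ and $m(\tau):=\mathbb Eg_\tau$. The function $m$ is increasing, and $m(\epsilon)\ge(1-2\epsilon)\beta$.

By (4), for large $n$, any two values of $\psi'$ between $X_\tau(y)$ and $X_\tau(y^i)$ are within a factor $\kappa$ of each other. Lemma 15 also applies to $g_\tau$ for large $n$, and gives
$$I(m(\tau))\le\mathbb EI(g_\tau)+\kappa\,\mathbb E\sqrt{\Gamma g_\tau}.\tag{5}$$

**Surface area and speed.** Let $\Lambda:=\frac1n\sum_ip_i(1-p_i)\Delta_i^2$. The mean value theorem and the arithmetic–geometric mean inequality give
$$\sqrt{\Gamma g_\tau}\le\kappa\,\psi'(X_\tau)\sqrt\Lambda\le\frac{\kappa\lambda}2\,\psi'(X_\tau)\Big(1+\frac\Lambda{\lambda^2}\Big).$$
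Condition on all coordinates except the $i$th. If $\Delta_i=v$ at $y_i=0$, then $\Delta_i=-v$ at $y_i=1$. The two values of $\psi'(X_\tau)$ are within a factor $\kappa$, so (2) yields
$$\mathbb E\big[\psi'(X_\tau)\,p_i(1-p_i)\Delta_i^2\big]\le\kappa\lambda^2\,\mathbb E\big[\psi'(X_\tau)e^{\Delta_i}\big].$$
Averaging over $i$ and using (3), we obtain $\mathbb E\sqrt{\Gamma g_\tau}\le\kappa^2\lambda\,m'(\tau)/2$. By (5),
$$m'(\tau)\ge\frac2{\kappa^3\lambda}\Big(I(m(\tau))-\mathbb EI(g_\tau)\Big).\tag{6}$$

**Integration.** By (3), each path $\tau\mapsto X_\tau(y)$ spends time at most $2\epsilon$ in $[-\epsilon,\epsilon]$. Outside this interval, $I(g_\tau)\le I(2\epsilon)$. Hence
$$\int_\epsilon^a\mathbb EI(g_\tau)\,d\tau\le aI(2\epsilon)+\epsilon.$$
Suppose that $m(a)\le b$. Then $\beta/2\le m\le b$ throughout $[\epsilon,a]$, so $I(m)\ge I_0:=\min\{I(\beta/2),I(b)\}$. Dividing (6) by $I(m)$ and integrating gives
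$$\Phi^{-1}(b)\ge\Phi^{-1}\big((1-2\epsilon)\beta\big)+\frac2{\kappa^3\lambda}\left(a-\epsilon-\frac{aI(2\epsilon)+\epsilon}{I_0}\right).$$
As $\epsilon\to0$, the right side tends to $\Phi^{-1}(\beta)+c/\lambda$. For small $\epsilon$ this contradicts the choice of $b$.

Thus $m(a)>b$ for each sufficiently small $\epsilon$ and all large $n$. It follows that $\Pr(X_a(Y)\ge-\epsilon)\ge b-2\epsilon$. On this event,
$$N_{\delta_n}\mathbf 1_A(Y)\ge e^{-(c+\epsilon)\sqrt n}\ge e^{-c'\sqrt n}.$$
Letting $\epsilon$ decrease to zero and $b$ increase to $\Phi(\Phi^{-1}(\beta)+c/\lambda)$ completes the proof. ∎

### 5.6 Proofs of Theorems 7 and 8

Write $\rho:=\Phi(\Phi^{-1}(1-\beta)-c/\lambda)=1-\Phi(\Phi^{-1}(\beta)+c/\lambda)$.

**An optimal test.** Fix $c_1\in(0,c)$, $\omega\in(0,\sqrt r)$ and $M\ge c$. Retrain on two batches, each consisting of $\lfloor e^{c\sqrt n}/2\rfloor$ independently flipped copies of $Y$. Use flip probability $(1-e^{-c_1/\sqrt n})/2$ in the first batch and $M/\sqrt n$ in the second. Say that the algorithm *passes* if all the resulting predictions lie in an interval of length $\omega$.

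By a Chernoff bound, each copy has more than $6M\sqrt n$ flips with probability at most $2^{-6M\sqrt n}$. With probability tending to one, no copy does. The predictions of a stable algorithm then have range at most $12M\sqrt n\,b_n\to0$, so it passes.

Now suppose that $R_p(f)\ge r$. Let $m$ be a median of a second-batch prediction, taken over both $Y$ and the flips. Apply Lemma 12 with $s=c\sqrt n/2$ to $\{f\ge m\}$ and to $\{f\le m\}$. The second batch hits both sets except with probability $4e^{-cM/4}+o(1)$. When it does, passing requires the first batch to miss
$$A:=\{z:|f(z)-m|>\omega\}.$$

Define $\beta'\in(0,1/2)$ by $\sqrt{\beta'(1-\beta')}=\sqrt r-\omega$. We claim that $\mu_p(A)\ge\beta'$. We may assume $\mu_p(A)\le1/2$. The function $f$ is uniformly within $\omega$ of a $[0,1]$-valued function that is constant off $A$. Variance is convex, so among such functions it is maximized by a $\{0,1\}$-valued one. This maximum is at most $\mu_p(A)(1-\mu_p(A))$. Hence
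$$\sqrt r\le\omega+\sqrt{\mu_p(A)(1-\mu_p(A))},$$
which proves the claim.

Apply Theorem 9 with parameters $\beta'$, $c_1$ and any $c'\in(c_1,c)$. Uniformly over all pairs with $R_p(f)\ge r$, the probability of passing is at most
$$1-\Phi\big(\Phi^{-1}(\beta')+c_1/\lambda\big)+4e^{-cM/4}+o(1).$$
Given $\epsilon>0$, choose $c_1$, $\omega$ and $M$ so that this is below $\rho+\epsilon$ for large $n$. Certify a passing algorithm with probability $\min\{1,\alpha/(\rho+\epsilon)\}$. This test is valid, and therefore $\liminf\Pi_n\ge\min\{1,\alpha/\rho\}$.

**A hidden Hamming ball.** Fix an algorithm $\mathcal A$, probabilities $p$ with $V\to\infty$, a number $\beta\in(0,1/2)$, and an $(\alpha,r)$-valid test with $K\ge1$ retrainings. Let $v/2$ maximize $u/\cosh u$, and put $\gamma=1/(1+e^v)\approx0.083$. Then
$$\gamma e^v+(1-\gamma)e^{-v}=1,\qquad v\sqrt{\gamma(1-\gamma)}=\lambda.\tag{7}$$

Let $W=Y\oplus\xi$, where the bits $\xi_i\sim\mathrm{Bern}(\gamma)$ are independent of each other, of $Y$, and of the test's randomness. Given $W=w$, the labels have a product law $\mu_{p^w}$. Bayes' rule gives
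$$p_i^w(1-p_i^w)=\frac{p_i(1-p_i)\gamma(1-\gamma)}{\Pr(W_i=w_i)^2}.$$
Under this law, $\|w-Y\|_1$ is a sum of independent Bernoulli variables with variance $s_w^2\ge\gamma(1-\gamma)V$.

Let $k_w$ be the least integer for which the ball $A_w:=\{z:\|w-z\|_1\le k_w\}$ has $\mu_{p^w}(A_w)\ge\beta$. Define
$$\ell:=\frac{\log K+V^{1/4}}v,\qquad E:=\big\{\|W-Y\|_1\ge k_W+\ell\big\}.$$
By the Berry–Esseen theorem, uniformly in $w$, we have $\mu_{p^w}(A_w)\to\beta$ and
$$\Pr(E\mid W=w)=1-\Phi\big(\Phi^{-1}(\beta)+\ell/s_w\big)+o(1).\tag{8}$$

Let $\mathcal A_w$ agree with $\mathcal A$ except on datasets that have the given features and labels in $A_w$. On those datasets it returns the constant model $0$ or $1$, whichever is farther from the $\mu_{p^w}$-mean of $f$ conditional on the complement of $A_w$. By the law of total variance, its regret under $p^w$ is at least $\beta(1-\beta)/4$ for large $n$. If $f\equiv0$, its regret is at least $\beta(1-\beta)$.

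Assume that the applicable bound is at least $r$. Validity, applied conditionally on $W$, shows that the test certifies $\mathcal A_W$ with probability at most $\alpha$.

Run the test on $\mathcal A$. The labels $Y$ and all its queries are jointly independent of $\xi$. For any queried label vector $z$ on the given features,
$$\|W-Y\|_1-\|W-z\|_1=\sum_{i:\,z_i\ne Y_i}(2\xi_i-1).$$
By (7), the exponential of $v$ times this sum has mean one. Markov's inequality and a union bound show that the sum is below $\ell$ for every query, except with probability $Ke^{-v\ell}=o(1)$.

If this happens and $E$ holds, then no query lies in $A_W$. The runs on $\mathcal A$ and $\mathcal A_W$ with the same randomness then coincide. Therefore
$$\Pr(\text{the test certifies }\mathcal A\text{, and }E\text{ holds})\le\alpha+o(1).\tag{9}$$

**Completing Theorem 7.** Take the stable algorithm that predicts $0$ everywhere, with $p\equiv1/2$ and $K=\lfloor e^{c\sqrt n}\rfloor$. Now $s_w^2=n\gamma(1-\gamma)$, and $k_w$ does not depend on $w$. The event $E$ thus depends only on $\xi$, so it is independent of the run on $\mathcal A$.

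By (7), $\ell/s_w\to c/\lambda$, and (8) gives $\Pr(E)\to\rho$. Dividing (9) by $\Pr(E)$ yields $\limsup\Pi_n\le\alpha/\rho$. ∎

**Completing Theorem 8.** Take $\beta=8r<1/2$, so that $\beta(1-\beta)/4>r$. Since $\log K=o(\sqrt V)$, equation (8) gives $\Pr(E)\to1-8r$. The claim follows from (9). ∎

### 5.7 Proof of Theorem 10

**Validity.** Fix a set $A$ with $\mu_p(A)\ge\beta$. By Lemma 12, $T_\delta\mathbf 1_A(Y)\ge e^{-2L/\delta}$ except with probability $e^{-L}/\beta=\alpha/4$.

Condition on $Y$, and compare resampling from $p$ with resampling from $\hat p$. If $Y_i=0$, the two laws of the new label are $\mathrm{Bern}(\delta p_i)$ and $\mathrm{Bern}(\delta\hat p_i)$. Their $\chi^2$ divergence is
$$\frac{\delta^2(p_i-\hat p_i)^2}{\delta\hat p_i(1-\delta\hat p_i)}\le\delta\,\frac{(p_i-\hat p_i)^2}{\hat p_i(1-\hat p_i)}.$$
The same bound holds if $Y_i=1$. The likelihood ratio of the two product laws thus has second moment at most $e^{\delta\chi^2(p,\hat p)}$. By Cauchy–Schwarz,
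$$\Pr(Z^{(k)}\in A\mid Y)\ge\big(T_\delta\mathbf 1_A(Y)\big)^2e^{-\delta\chi^2(p,\hat p)}.$$
When $T_\delta\mathbf 1_A(Y)\ge e^{-2L/\delta}$ and $\chi^2(p,\hat p)\le D$, the right side is at least $e^{-4L/\delta-\delta D}=e^{-4\sqrt{LD}}$. All $K$ copies then miss $A$ with probability at most $e^{-L}\le\alpha/4$.

Apply this to $\{f\le t_-\}$ and $\{f\ge t_+\}$, where $t_-$ is the smallest and $t_+$ the largest threshold for which the respective set has measure at least $\beta$. Both sets are hit except with probability $\alpha+\Pr(\chi^2(p,\hat p)>D)$. When both are hit, the interval spanned by the retrained predictions carries at least $1-2\beta$ of the law of $f$ under $\mu_p$. The second moment of $f$ about the midpoint of this interval is at most $U'$, and so $R_p(f)\le U'$.

**Size.** Given $Y$, the Doob martingale of $f(Z^{(k)})$ has increments bounded by $\|w\|_\infty$ and total conditional variance at most $\delta\|w\|_2^2$. By Freedman's inequality [7], $f(Z^{(k)})$ deviates from its conditional mean by more than
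$$\sqrt{2\delta\ell}\,\|w\|_2+\tfrac23\ell\|w\|_\infty$$
with probability at most $2e^{-\ell}$. Take $\ell=\log(2K/\alpha)$. Then $\ell\le2L+4\sqrt{LD}\le5\sqrt{LD}$, so $\delta\ell\le10L$. A union bound over $k$ and the inequality $(a+b)^2\le2a^2+2b^2$ give the stated bound.

**Converse.** Every $p$ that equals $1/2$ outside the first $\lfloor D\rfloor$ coordinates has $\chi^2(p,\hat p)\le D$. Repeat the hidden-ball argument for Theorem 7 on these coordinates only, with $\beta<1/2$ now determined by $r=\beta(1-\beta)$. If $\log K\le c\sqrt D$ along a subsequence, we obtain $1\le\alpha/\rho$. This fails for small $c$, because $\rho\to1-\beta>\alpha$ as $c\to0$. ∎

**Final remarks.** The constant $\lambda$ in Theorem 9 cannot be decreased. A smaller constant would produce a test that violates the upper bound in Theorem 7. The square $\lambda^2$ is the largest dispersion of a binary symmetric channel, in natural units.

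The hard instances for Theorem 7 have every $p_i\in\{\gamma,1-\gamma\}$, so knowing the noise level does not remove the difficulty. They also explain why Algorithm 2 resamples only some labels. On $D$ coordinates, the hidden ball has radius $(\gamma+o(1))D$. Full resampling from $\hat p\equiv1/2$ needs $e^{\Omega(D)}$ draws to hit it, while partial resampling needs $e^{O(\sqrt D)}$.

## 6 Conclusion

One draw of the labels is enough to certify the regret of any learning algorithm, and the certificate is asymptotically exact for well-specified logistic regression. The obstacle for a black box is the amount of retraining. That cost is exponential in $\sqrt n$, with a constant that we determine exactly, and an approximately correct model lowers it to a cost exponential in $\sqrt D$. An inexpensive and valid audit must therefore use knowledge of either the algorithm or the label probabilities.

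Our results have limits. The certificates can be conservative for irregular algorithms. Theorem 7 is asymptotic and concerns a fixed regret threshold, while our implementation of Algorithm 1 has additional logarithmic factors in its exponent. The exact constant in Theorem 10 remains open.
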